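# Minimal faces of matching and network design polytopes in almost-linear time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Several Frank-Wolfe methods need the minimal face of the polytope that contains the current iterate. For perfect matchings of a non-bipartite graph this face may be defined by exponentially many tight odd cuts, and computing it has been regarded as expensive. We give a randomized algorithm that finds it in $m^{1+o(1)}$ time, for graphs with $m$ edges and points with a polynomially bounded denominator. The same bound holds for the survivable network design polytope. Both follow from a general result: for any list of vertex pairs, a maximal cross-free family of their minimum cuts can be obtained from $O(\log^3 m)$ rounds of Gomory-Hu computations. In contrast, we show that projecting onto the perfect matching polytope in a diagonally weighted Euclidean norm is as hard as general linear programming.

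## 1 Introduction

Frank-Wolfe (FW) methods minimize a smooth convex function over a polytope $P$ by calling a *min-oracle*, which optimizes a linear function over $P$. Some of the most effective variants also use the minimal face $P_x$ containing the iterate $x$. The in-face method [13] moves inside $P_x$. The Decomposition-invariant Conditional Gradient method (DiCG) [15, 5, 14] maximizes a linear function over $P_x$. This *max-oracle* lets it converge linearly without storing a convex decomposition of $x$.

If $P$ has a short inequality description, then $P_x$ can be read off from $x$. Kolmogorov [20] singled out the perfect matching polytope of a non-bipartite graph as a case where $P_x$ is costly to obtain. He worked instead with subpolytopes obtained by fixing variables, and left DiCG out of his experiments on such graphs.

The face is described by a maximal cross-free family of tight odd cuts [12]. Such a family can be built in polynomial time from repeated minimum odd cut computations [23]; see [4] for the use of tight odd cuts in parallel algorithms. We know of no earlier subquadratic bound. Fast algorithms exist for all minimum cuts between one pair of vertices [24], and for the partitions of one terminal set induced by its minimum cuts [10, 18]. For the point $x\equiv 1/3$ in a bridgeless cubic graph, Ghanbari and Šámal [16] find a vertex of $P_x$ in near-linear time, improving on [6].

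The general case involves many pairs whose families of minimum cuts overlap. A Gomory-Hu tree guarantees only one cut per pair, and may reveal nothing: in a 3-edge-connected cubic graph every star is such a tree.

Our results are as follows.

- **Minimum cuts of many pairs.** Given a list of pairs, we compute a maximal cross-free family among the cuts that are minimum for at least one pair (Theorem 2). The algorithm repeatedly perturbs the weights and computes Gomory-Hu trees. Random perturbations are commonly used to make an optimum unique [21, 1]. We show that one distribution, chosen without knowing the pair, tends to make the optimum *balanced* among the tied cuts.

- **Face oracles.** We deduce almost-linear-time algorithms for a maximal cross-free family of minimum $T$-cuts, and for minimal faces of the perfect matching and survivable network design polytopes (Theorems 5 and 6). A DiCG step over perfect matchings then needs two min-oracle calls and almost-linear additional work.

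- **Hardness of projections.** Weighted projection onto the perfect matching polytope is as hard as linear programming, even for graphs whose min-oracle runs in linear time (Theorem 7). Thus the almost-linear-time algorithm for separable convex costs on bipartite graphs [7] extends to general graphs only if linear programs can be solved equally fast.

Section 2 collects the tools. Sections 3, 4 and 5 present the three results, and Section 6 lists open questions. Longer proofs are in the appendices.

## 2 Background and preliminaries

Let $G=(V,E)$ be a connected graph with $n$ vertices, $m$ edges and positive integer weights $c$. A *cut* is a bipartition of $V$ into nonempty sides, and we name it by either side $S$. We write $\delta(S)$ for its edges, $\chi_S$ for their incidence vector, and $d(S)=c(\delta(S))$. The minimum value of a cut separating $u$ from $v$ is $\lambda(u,v)$. "With high probability" means with probability $1-m^{-C}$, for any fixed $C$.

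### 2.1 Cross-free families and pieces

Two cuts *cross* if all four intersections of their sides are nonempty. A cross-free family $\mathcal L$ has fewer than $2n$ members. It is stored as a tree with a map from $V$ to the tree nodes, so that tree edges correspond to cuts.

The *piece* of a tree node is obtained from $G$ by contracting each branch at that node, deleting loops and merging parallel edges. A cut crosses no member of $\mathcal L$ exactly when it is a cut of some piece.

The pieces have at most $m+3n$ edges in total and can be built in $O(m\log m)$ time. To see this, root the tree. An edge of $G$ joins two nodes other than the parent branch in only one piece, namely at the lowest common ancestor of its ends. The edges to parent branches number at most $n+|\mathcal L|$. Their weights are found by subtraction from the vertex degrees and the values $d(S)$, $S\in\mathcal L$.

### 2.2 Cut algorithms

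We use two known structures. Both running times assume polynomially bounded weights.

**(Gomory-Hu tree)** There is a tree on $V$ such that the cut defined by each tree edge is a minimum cut between the ends of that edge. For any $u,v$, the cheapest of these cuts on the tree path from $u$ to $v$ is a minimum $u$-$v$ cut [17]. The tree can be computed in $m^{1+o(1)}$ time [3], even deterministically [2].

For a nonempty set $T\subseteq V$ of even size, a *$T$-cut* is a cut with $|S\cap T|$ odd. One of the cuts of a Gomory-Hu tree is a minimum $T$-cut [23].

**(Steiner cactus)** Given a terminal set, consider the cheapest cuts that split it. There is a cactus of linear size, with a map from terminals to its nodes, such that each terminal partition induced by these cuts arises by deleting a bridge or two edges of one cycle [10]. It can be computed with high probability in $m^{1+o(1)}$ time [18].

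### 2.3 Polytopes

We consider two polytopes with constraints $x(\delta(S))\ge f(S)$ for all cuts $S$.

I. The *perfect matching polytope* $P(G)$. Here $f(S)=|S|\bmod 2$, and in addition $x\ge0$ and $x(\delta(v))=1$ for all $v\in V$ [11].

II. The *survivable network design polytope* [19]. We are given $O(m)$ pairs with positive integer requirements, and $f(S)$ is the largest requirement of a pair separated by $S$, or zero if there is none. In addition, $0\le x\le1$.

A cut is *tight* at $x$ if $x(\delta(S))=f(S)$. The next fact is standard [12, 19].

**Lemma 1.** *Let $x$ be a point of either polytope, with $G$ connected and $x>0$. If $\mathcal L$ is a maximal cross-free family of tight cuts, then the vectors $\chi_A$, $A\in\mathcal L$, span $\chi_S$ for every tight $S$.*

*Proof.* Use induction on the number of members of $\mathcal L$ that $S$ crosses. If there are none, then $S\in\mathcal L$. Otherwise let $S$ cross $A\in\mathcal L$. After possibly complementing $A$, we have $f(S\cap A)+f(S\cup A)\ge f(S)+f(A)$. Submodularity and $x>0$ imply that both new cuts are tight and that $\chi_S+\chi_A=\chi_{S\cap A}+\chi_{S\cup A}$. The new cuts do not cross $A$, and any member of $\mathcal L$ that crosses one of them also crosses $S$. ∎

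## 3 Maximal cross-free families of minimum cuts

Let $D$ be a list of at most $m$ vertex pairs. Let $\mathcal F(D)$ be the family of cuts that are minimum $u$-$v$ cuts for some $(u,v)\in D$. Fix a power of two $q=\Theta(m)$ with $q\ge m+3n$.

**Algorithm 1:** Procedure $\mathtt{TightCuts}(G,c,D)\mapsto\mathcal L$

1. Compute $\lambda(u,v)$ for all $(u,v)\in D$ from a Gomory-Hu tree. Set $\mathcal L=\emptyset$.
2. Repeat lines 3–7 for $\Theta(\log^3m)$ rounds, then return $\mathcal L$.
3. Build the pieces of $\mathcal L$. List their edges, and pad the list with dummy entries to length $q$.
4. Choose $k$ uniformly from $\{1,2,4,\dots,4q\}$.
5. Draw $k$ independent uniform entries $e_i$ and independent uniform signs $\sigma_i$. Set $h=\sum_i\sigma_i\mathbf 1_{e_i}$.
6. Compute a Gomory-Hu tree of each piece under the weights $(4q+1)c-h$.
7. Add to $\mathcal L$ all cuts of these trees that belong to $\mathcal F(D)$.

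**Theorem 2.** *Suppose the weights are at most $W$. Algorithm 1 returns a cross-free subfamily of $\mathcal F(D)$, which is maximal with high probability. Each round computes Gomory-Hu trees of graphs with $O(m)$ edges in total and weights $m^{O(1)}W$, and performs $O(m\log m)$ other operations. If $W=m^{O(1)}$, the total time is $m^{1+o(1)}$.*

The proof, in Appendix A, rests on a lemma about a single pair. Let $H$ be a connected graph whose edges appear in the list of line 3. Let $\mathcal D$ be the family of $s$-sides of its minimum $s$-$t$ cuts. This family is closed under union and intersection.

Call two nodes equivalent if no member of $\mathcal D$ separates them. The equivalence classes other than those of $s$ and $t$ are *units*. A *stub* is a pair $(e,a)$, where $a$ is an end of the edge $e$, the node $a$ lies in a unit, and the other end of $e$ lies outside that unit. Let $w(S)$ count the stubs at nodes of $S$. By connectivity, every unit has a stub. Put

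$$R=w(V(H)),\qquad N=R-\max_{\text{units }X}w(X).$$

**Lemma 3.** *There is an absolute constant $\kappa>0$ such that the following holds with $\beta=\kappa/\log_2q$. If there are at least two units, then with probability $\Omega(1/\log q)$ every maximizer $S\in\mathcal D$ of $\langle h,\chi_S\rangle$ satisfies*

$$w(S)\ge\beta N\qquad\text{and}\qquad R-w(S)\ge\beta N .$$

The proof is in Appendix B. Its idea is that gains made by small sets on independent samples add up when the sets are united. If unbalanced cuts kept winning, their gain per sampled edge would barely decrease as $k$ doubles. This cannot continue up to $k=q$, because a small set touches few edges.

## 4 Face oracles

Minimum $T$-cuts are not given by a list of pairs, since a minimum cut between two vertices of $T$ may be even. The next lemma removes this obstacle.

**Lemma 4.** *With high probability, one can partition $T$ into pairs so that every minimum $T$-cut separates exactly one pair. This takes one Gomory-Hu tree, one Steiner cactus of a graph with $O(m)$ edges, and $O(m\log m)$ other operations.*

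**Theorem 5.** *For polynomially bounded weights, a maximal cross-free family of minimum $T$-cuts can be computed with high probability in $m^{1+o(1)}$ time.*

*Proof.* Let $\lambda$ be the value of a minimum $T$-cut, and let $D$ be the pairing from Lemma 4. Join each pair by a new edge of weight $\lambda+1$.

A cut that separates two or more pairs now has value at least $2\lambda+2$. A cut that separates exactly one pair is a $T$-cut. Its new value is at least $2\lambda+1$, with equality exactly when it was a minimum $T$-cut.

Keep in $D$ only the pairs whose connectivity in the new graph is $2\lambda+1$; one Gomory-Hu tree identifies them. By Lemma 4, $\mathcal F(D)$ is then exactly the family of minimum $T$-cuts of the original graph. Apply Theorem 2. ∎

Besides the min-oracle, the gradient and a line search, a DiCG step needs two operations on the polytope. The first is the max-oracle, which returns a vertex $v$ of $P_x$. The second finds the largest $\eta$ with $x+\eta p\in P$. Here $p$ is one of $s-x$, $x-v$ and $s-v$, and $s$ is the vertex returned by the min-oracle.

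**Theorem 6.** *Let $P$ be one of the polytopes I and II, on a graph without isolated vertices. Let $x\in P$ have common denominator $W=m^{O(1)}$ and support $E_x$. The following hold with high probability.*

*(a) In $m^{1+o(1)}$ time one can compute a family $\mathcal L$ of $O(n)$ cuts, stored as one tree per component of $(V,E_x)$, such that*

$$P_x=\{y\in P:\ y_e=0\ \ \forall e\notin E_x,\quad y(\delta(S))=f(S)\ \ \forall S\in\mathcal L\}.$$

*For $P=P(G)$ we also have:*

*(b) The dimension of $P_x$ can be computed in the same time.*

*(c) The max-oracle costs one min-oracle call on $(V,E_x)$ plus $m^{1+o(1)}$ time. The step bound $\eta$ can be computed in $m^{1+o(1)}$ time.*

*(d) Given $\mathcal L$, finding a vertex of $P_x$ reduces to unweighted perfect matching problems with $O(m)$ edges in total.*

Lemma 4 and Theorem 6 are proved in Appendix C.

**Remark 1.** With the almost-linear-time matching algorithm of the preprint [22], part (d) takes $m^{1+o(1)}$ time. Consider an $r$-regular graph of even order whose odd cuts have at least $r$ edges, and take $x\equiv1/r$. We obtain a perfect matching that meets every odd cut of size $r$ exactly once. For $r=3$ this is the problem of [6, 16].

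**Remark 2.** The number of cut computations in (a) does not depend on $W$. For iterates with longer denominators the same reduction applies, with the cut algorithms run at the corresponding precision. Computing $\eta$ takes $O(\log(mW))$ Gomory-Hu trees.

## 5 Hardness of projections

Since faces of $P(G)$ are cheap, one might hope to project onto $P(G)$ at a similar cost. The next theorem, proved in Appendix D, gives an obstruction. Universality results of this kind are known for three-way transportation polytopes [8], local marginal polytopes [25] and two-commodity flows [9]. In those cases linear optimization is itself the hard problem, whereas here it takes linear time.

**Theorem 7.** *Consider a system $Az=b$, $0\le z\le1$, with integer entries of absolute value at most $W\ge2$. Suppose $A$ has $\nu$ nonzero entries and no zero row or column, and put $L=\nu\log_2W$. In $O(L)$ operations one can construct a graph $G$ with $O(L)$ edges, a set $F\subseteq E$, a vector $y\in\mathbb Q^F$, a number $\tau>0$ and edges $e_j$ with the following properties.*

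*(a) $P(G)$ is a simplex, and its min-oracle takes $O(L)$ operations.*

*(b) For every solution $z$ there is $x\in P(G)$ with $x_F=y$ and $x_{e_j}=\tau z_j$ for all $j$.*

*(c) For every $x\in P(G)$, the vector with entries $z_j=\min\{1,x_{e_j}/\tau\}$ satisfies*

$$\|Az-b\|_\infty\le L^{O(1)}\,W\,\|x_F-y\|_\infty .$$

Now consider the weighted projection problem

$$\min_{x\in P(G)}\ K\sum_{e\in F}(x_e-y_e)^2+\sum_{e\notin F}x_e^2. \tag{1}$$

If the system is feasible, then (b) shows that the optimum is $O(L)$. Any $x\in P(G)$ whose value is within $1$ of the optimum has $\|x_F-y\|_\infty=O(\sqrt{L/K})$. By (c), taking $K=(LW/\varepsilon)^{O(1)}$ solves the system to accuracy $\varepsilon$.

Hence an algorithm for (1) with running time $m^a\operatorname{polylog}K$, where $a\ge1$, would solve such systems in time $L^a\operatorname{polylog}(LW/\varepsilon)$. For bipartite graphs and polynomially bounded data, problem (1) takes $m^{1+o(1)}$ time [7].

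## 6 Conclusions and discussion

On the perfect matching polytope, the face operations of DiCG cost only almost-linear time beyond the min-oracle. Weighted projection, on the other hand, contains general linear programming. This gives a complexity-theoretic reason to use FW methods on this polytope.

Our bounds are asymptotic, and we have not implemented Algorithm 1. We leave open whether it can be derandomized, and whether fewer rounds suffice. The reduction to (1) uses two very different weights, so it does not settle the cost of the unweighted Euclidean projection.

## A Analysis of Algorithm 1: proof of Theorem 2

**Cost of a round.** The cuts of a tree are cross-free. Cuts of different pieces cross neither each other nor members of $\mathcal L$. So $\mathcal L$ and the cuts of line 6 together form a cross-free family. Its tree has size $O(n)$ and is obtained by substituting the Gomory-Hu trees for the nodes of the old tree.

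For each edge of this tree, compute the value $d(S)$ of its cut. Also compute the largest $\lambda(u,v)$ among the pairs of $D$ whose tree path uses that edge. These are standard path-sum and path-maximum computations, and take $O(m\log m)$ time. The cut belongs to $\mathcal F(D)$ exactly when the two numbers agree. Line 7 contracts the other edges and removes duplicates.

**Instances.** An *instance* consists of a pair $(u,v)\in D$ and a piece $H$ such that $u,v$ have distinct images $s,t$ in $H$, and the minimum $s$-$t$ cut of $H$ has value $\lambda(u,v)$. A cut of $\mathcal F(D)$ crosses no member of $\mathcal L$ exactly when it belongs to the family $\mathcal D$ of some instance.

We have $\|h\|_1\le4q$. The weights in line 6 are therefore positive, and the minimum $s$-$t$ cuts under these weights are the maximizers of $\langle h,\chi_S\rangle$ over $\mathcal D$. Thus, for every instance, some maximizer belongs to $\mathcal L$ after the round.

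**Potential.** For an instance, let $\phi$ be the number of unordered pairs of stubs that lie in different units. Let $\Phi$ be the sum of $\phi$ over all instances. Initially $\Phi=O(m^3)$.

Every instance after a round arises from an instance before it, with the same pair, by contracting its piece. Fix an old instance with piece $H$. Let $X_1\subset\dots\subset X_r$ be the $s$-sides of the cuts of $H$ added in this round that separate $s$ from $t$. Put $X_0=\emptyset$ and $X_{r+1}=V(H)$. The old instance gives rise to at most one new instance for each difference $X_i\setminus X_{i-1}$, and the units of that instance lie inside the difference.

Map a stub $(e',a')$ of a new instance to $(e,a)$, where $e$ is one of the edges of $H$ merged into $e'$, and $a$ is its end inside $a'$. Every minimum cut of the new instance lifts to a member of $\mathcal D$. It follows that $(e,a)$ is a stub of $H$, and that stubs in different units map to stubs in different units. The map is injective on the stubs of all these new instances together.

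So their total potential is at most $\phi$. Moreover, a pair of stubs separated by some $X_i$ is no longer counted.

Every counted pair has a stub outside a fixed heaviest unit, so $\phi\le NR$. A cut as in Lemma 3 separates at least $\beta N\cdot R/2\ge\beta\phi/2$ counted pairs. Summing over instances, the potential $\Phi'$ after the round satisfies

$$\mathbb E[\Phi'\mid\mathcal L]\le\bigl(1-\Omega(1/\log^2q)\bigr)\,\Phi .$$

Since $\Phi$ is an integer, it is zero after $O(\log^3m)$ rounds with high probability, and then it stays zero.

**Remaining cuts.** When $\Phi=0$, each instance has at most one unit, and hence $|\mathcal D|\le2$. So only $O(mn)$ cuts of $\mathcal F(D)$ can still be added.

Fix such a cut $S$, and suppose it can still be added at the start of a later round. It has at most one competitor in its instance. By connectivity, the two cuts differ on some edge. With probability $\Omega(1/\log q)$ we have $k=q$ and this edge is sampled.

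Given the sampled edges, the difference of the two objective values is then a nonempty sum of independent signs. It favours $S$ strictly with probability at least $1/4$, and in that case $S$ is added. After $O(\log^2m)$ further rounds, with high probability every such cut has been added or crossed. ∎

## B Balanced tie-breaking: proof of Lemma 3

We have $1\le N\le R\le2q$. Let $S^-$ and $S^+$ be the smallest and largest members of $\mathcal D$. Call $S\in\mathcal D$ *low* if $w(S)<\beta N$, and *high* if $R-w(S)<\beta N$. Then $S^-$ is low and $S^+$ is high. Exchanging $s$ and $t$ exchanges the two notions.

The *value* of $S$ is $\langle h,\chi_S\rangle$. A sample *succeeds* if some member of $\mathcal D$ has a strictly larger value than all low and all high sets. It suffices to find one admissible $k$ whose success probability is at least an absolute constant. Write

$$\mu(k)=kN/q .$$

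Let $E^-$ be the set of edges on which $\chi_S$ differs from $\chi_{S^-}$ for some low $S$. Define $E^+$ in the same way from the high sets and $S^+$. We distinguish two cases.

### B.1 The case $\max\{|E^-|,|E^+|\}<N/20$

Call an edge *rigid* if it has a stub and lies outside $E^-\cup E^+$. We first choose two sets $A,B$ of rigid edges, each of size at least $N/10$.

If at least $N/10$ rigid edges have two stubs, let $A=B$ be the set of these edges.

Otherwise, non-rigid edges and rigid edges with two stubs together carry fewer than $2N/5$ stubs. So more than $R-2N/5$ rigid edges have exactly one stub. Each unit carries at most $R-N$ of them. Collect units until they carry at least $N/10$ such edges, and let $A$ be those edges. Let $B$ be the remaining rigid edges with one stub. Since $|A|<N/10+R-N$, we have $|B|>N/2$.

In both situations, the following holds for any $e\in A$ and $e'\in B$. There is $S\in\mathcal D$ such that $\chi_S$ differs from each of $\chi_{S^-}$ and $\chi_{S^+}$ somewhere on $\{e,e'\}$. In the first situation, take a set that separates the ends of $e$. In the second, take a set that separates the units of the two stubs.

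Let $k$ be the least power of two with $\mu(k)\ge4$. Then $2\le k\le4q$ and $\mu(k)<8$. The sample avoids $E^-\cup E^+$ with probability at least $(1-N/(10q))^k\ge e^{-2}$. Conditioned on this, its first half meets $A$ and its second half meets $B$ with probability at least $(1-e^{-1/5})^2$.

Fix such a sequence of edges and a corresponding set $S$. All low sets have the value of $S^-$, and all high sets have the value of $S^+$. Put $\sigma_i'=\sigma_i$ if $e_i\in\delta(S)$, and $\sigma_i'=-\sigma_i$ otherwise.

Each of the two quantities $\langle h,\chi_S-\chi_{S^\pm}\rangle$ is a nonempty sum of variables $\sigma'_i$, so it is positive with probability at least $1/4$. Both events are increasing in $\sigma'$. By the Harris inequality they occur together with probability at least $1/16$, and then the sample succeeds.

### B.2 The case $\max\{|E^-|,|E^+|\}\ge N/20$

Let $J$ be the set of edges that have a stub in some unit $X$ with $w(X)<\beta N$. Then $|J|\le N+\beta N\le2N$.

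For a sample of size $k$, define the gain

$$Z_r^-(k)=\max\{\langle h,\chi_S-\chi_{S^-}\rangle:\ S\text{ is a union of }r\text{ low sets}\}.$$

Define $Z_r^+(k)$ symmetrically, using $S^+$ and intersections of high sets. Deleting one sampled entry changes a gain by at most $1$, and does not change it unless the entry is in $J$. The Efron-Stein inequality gives

$$\operatorname{Var}Z_r^\pm(k)\le k|J|/q\le2\mu(k). \tag{2}$$

We follow the normalized gain

$$\gamma(k)=\max\{\mathbb EZ_1^-(k),\ \mathbb EZ_1^+(k)\}\,/\,\mu(k).$$

For $k=1$, an edge of $E^\pm$ yields gain $1$ for exactly one of its two signs. So $\mathbb EZ_1^\pm(1)=|E^\pm|/(2q)$.

For $k=q$, note that a low set changes $\chi_{S^-}$ on fewer than $\beta N$ edges, all of them in $J$. The same holds for high sets and $\chi_{S^+}$. Since $\mathbb Eh_e^2=1$, the Cauchy-Schwarz inequality gives $\mathbb EZ_1^\pm(q)\le\sqrt{\beta N\cdot2N}$. Therefore

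$$\gamma(1)\ge1/40,\qquad\gamma(q)\le\sqrt{2\beta}. \tag{3}$$

**Claim.** *Let $r\ge2$ be an integer and $\mu=\mu(rk)$. If*

$$\gamma(rk)<\gamma(k)-\beta\min\{r,2\mu\}-8/\sqrt\mu, \tag{4}$$

*then a sample of size $rk$ succeeds with probability at least $1/4$.*

*Proof.* By symmetry, assume that $\gamma(k)$ is attained by the low sets. Split the sample into $r$ blocks of size $k$, with vectors $h_1,\dots,h_r$. Let $S_a$ be a best low set for $h_a$, chosen as a function of block $a$ alone. If the block misses $J$, take $S_a=S^-$. Then

$$\mathbb Ew(S_a)\le\beta N\min\{1,2\mu(k)\}.$$

Let $S=\bigcup_aS_a$. The vectors $\chi_S$ and $\chi_{S_a}$ can differ only on edges that have a stub in some $S_b$ with $b\ne a$. The set of edges with such a stub is independent of block $a$. The expected number of entries of block $a$ in this set is thus at most

$$r\beta\min\{1,2\mu(k)\}\,\mu(k)=\beta\min\{r,2\mu\}\,\mu(k).$$

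Each such entry costs at most $1$. Summing over the blocks gives

$$\mathbb EZ_r^-(rk)\ge\mu\,\bigl(\gamma(k)-\beta\min\{r,2\mu\}\bigr).$$

By (4), each of the two differences $Z_r^-(rk)-Z_1^\pm(rk)$ has mean greater than $8\sqrt\mu$. By (2), each has variance at most $8\mu$. Chebyshev's inequality shows that both are positive with probability at least $3/4$.

By symmetry of the signs, the value of $S^-$ is at least that of $S^+$ with probability at least $1/2$. All three events occur with probability at least $1/4$. The set attaining $Z_r^-(rk)$ then beats every low and every high set. ∎

Let $\mu_0=2^{24}$, and take $\kappa\le1/\mu_0$. Since $E^-\cup E^+$ is nonempty, some unit has fewer than $\beta N$ stubs. Hence $\mu(q)=N>1/\beta\ge\mu_0$. Let $k_0$ be the least power of two with $\mu(k_0)\ge\mu_0$. Then $1<k_0\le q$ and $\mu(k_0)<2\mu_0$.

Consider the sample sizes $1,k_0,2k_0,4k_0,\dots,q$. If (4) failed for every two consecutive sizes, we would have

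$$\gamma(q)\ge\frac1{40}-4\beta\mu_0-2\beta\log_2q-\frac{28}{\sqrt{\mu_0}} .$$

For a sufficiently small absolute constant $\kappa$, the right side exceeds $\sqrt{2\beta}$. This contradicts (3). So the Claim applies to one of these sizes, which proves Lemma 3. ∎

## C Face oracles

### C.1 Proof of Lemma 4

Compute a Gomory-Hu tree, and from it the value $\lambda$ of a minimum $T$-cut. Delete the tree edges of value less than $\lambda$, and call the remaining components *classes*. A cut that splits a class has value at least $\lambda$. No deleted edge defines a $T$-cut, so each class contains an even number of vertices of $T$.

Let $S$ be a minimum $T$-cut. Suppose it splits two classes $C$ and $C'$. Some deleted edge defines a cut $U$ with $C\subseteq U$ and $C'\cap U=\emptyset$. Then $S\cap U$ splits $C$ and $S\cup U$ splits $C'$, so

$$2\lambda\le d(S\cap U)+d(S\cup U)\le d(S)+d(U)<2\lambda,$$

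which is impossible. Hence $S$ splits exactly one class $C$, and $|S\cap C\cap T|$ is odd.

The cuts of the deleted edges form a cross-free family with one piece $G_C$ for each class. We claim that the partition of $C$ induced by $S$ is also induced by a cut of value $\lambda$ in $G_C$.

Let $U$ be a contracted branch, attached by a tree edge $uv$ with $u\in U$ and $v\in C$. Complement $S$ if necessary so that $u\in S$. Since $U$ is a minimum $u$-$v$ cut, $d(S\cap U)\ge d(U)$, and therefore $d(S\cup U)\le d(S)$. Replacing $S$ by $S\cup U$ affects neither $C$ nor the other branches. Repeating this for every branch proves the claim.

Take disjoint copies of the graphs $G_C$. Choose one vertex of $C$ in each, and identify the chosen vertices. Let the terminals be the images of all class vertices. The resulting graph has $O(m)$ edges, and its cheapest terminal-splitting cut has value $\lambda$. A cut of $G_C$ extends to this graph at the same value, by placing the other copies on the side of the identified vertex.

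Compute its Steiner cactus, double the bridges, and take an Euler tour. List the terminals in order of first visit. The tour crosses each represented cut exactly twice, so both sides of the cut are intervals in this cyclic order.

For each class $C$, restrict the order to $C\cap T$. Pair the first vertex with the second, the third with the fourth, and so on. An interval of odd length separates an odd number of these pairs, and at most two of them. So it separates exactly one. A minimum $T$-cut induces such an interval in one class and splits no other class. ∎

### C.2 Proof of Theorem 6

**(a)** The face $P_x$ is obtained by turning all inequalities tight at $x$ into equations. For polytope II these include the tight bounds $y_e\le1$. They are read off directly from $x$, and in the formula of part (a) they are understood to be imposed on $P$ as $y_e=1$ whenever $x_e=1$. For polytope I they already follow from the zero entries. It remains to describe the tight cuts.

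A tight cut with $f(S)=0$ contains no edge of $E_x$. If $S$ is tight and $f(S)>0$, then some component $C$ of $(V,E_x)$ has $f(S\cap C)\ge f(S)$. It follows that $S\cap C$ is tight and has the same edges in $E_x$ as $S$. So we may treat the components separately, with weights $c=Wx$.

For polytope I, the tight cuts of a component $C$ are its minimum $T$-cuts for $T=C$. For polytope II they form $\mathcal F(D)$, where $D$ lists the pairs whose connectivity under $x$ equals their requirement. Apply Theorem 5 or Theorem 2, followed by Lemma 1.

To keep the error probability small in terms of the total size $m$, run $\Theta(\log^3m)$ rounds in every component. For polytope I the value $\lambda=W$ is common to all components, so the graphs $G_C$ of all components can share a single cactus computation.

**(b)** Consider a component with $m'$ edges and $n'$ vertices, and suppose $b$ of its pieces are non-bipartite. We show that it contributes $m'-n'+1-b$ to the dimension, by the argument used for brick decompositions in [12]. Keep parallel edges, and count the solutions of the homogeneous degree and cut equations.

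In a single piece only the degree equations remain, and the formula follows from the rank of an incidence matrix.

Now split the graph along $S\in\mathcal L$. A solution is a pair of solutions for the two contractions that agree on $\delta(S)$. Every support edge of $\delta(S)$ is the unique crossing edge of some vertex of $P_x$. So each of the two solution spaces projects onto all vectors on $\delta(S)$ with sum zero.

The dimension is therefore the sum of the two dimensions minus $|\delta(S)|-1$. The two contractions have $m'+|\delta(S)|$ edges and $n'+2$ vertices in total, and the formula follows by induction.

**(c)** Let $\ell_e$ be the number of cuts of $\mathcal L$ that contain $e\in E_x$. This is a tree distance. Every perfect matching of $(V,E_x)$ has $\ell$-weight at least $|\mathcal L|$, with equality exactly when it lies in $P_x$. To maximize $\langle g,\cdot\rangle$ over $P_x$, call the min-oracle with costs $\Lambda\ell-g$, where $\Lambda>n\|g\|_\infty$.

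For $p\ne0$, the step bound $\eta$ is determined by one inequality of $P(G)$. It is thus a ratio of two integers of size at most $mW$. Binary search and rational reconstruction find it with $O(\log(mW))$ membership tests. Each test needs one Gomory-Hu tree [23].

**(d)** Contracting tight odd sets preserves the constraints of polytope I. So every edge of a piece lies in a perfect matching of that piece.

Match the root piece, and represent each chosen edge by an original edge. Then proceed down the tree. Exactly one edge chosen so far enters the next piece. Delete its two ends in that piece, and match the remaining nodes. The result is a perfect matching in $E_x$ that crosses each cut of $\mathcal L$ once. By Section 2.1 the pieces have $O(m)$ edges in total. ∎

## D Hardness of projections: proof of Theorem 7

**Normal form.** A *literal* is a variable $z\in[0,1]$ or its complement $1-z$. Let $B=\lfloor\log_2W\rfloor+1$. Introduce variables $z_{j,0}=z_j,\ z_{j,1},\dots,z_{j,B}$ with the equations

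$$z_{j,i}+z_{j,i}+(1-z_{j,i-1})=1 .$$

These force $z_{j,i}=2^{-i}z_j$. Divide each original row by $2^B$, expand its coefficients in binary, and replace each term $-z$ by $(1-z)-1$. Every row now says that a sum of literals equals a constant.

Give each occurrence of a variable its own copy, and link consecutive copies by rows $z'+(1-z'')=1$. Each literal now occurs at most twice. Add one extra row, with no prescribed right side, so that each literal occurs exactly twice. There are $p=O(L)$ variables. Put $\tau=1/(2p)$.

**The graph.** Start with two vertices $s$ and $t$.

- For each row $i$, add a path $a_i\,b_i\,t$.
- For each variable $z$, add a 5-cycle $s\,w_1w_2w_3w_4$.
- Join $w_1$ and $w_2$ to the vertices $a_i$ of the two occurrences of $z$, one each. Join $w_3$ and $w_4$ in the same way to the occurrences of $1-z$. Call these four edges *exits*.

The set $F$ contains the edges $sw_1$, $w_2w_3$ and $w_4s$ of every cycle, each with target $y_e=\tau$. It also contains $b_it$ for each row except the extra one, with target $\tau$ times the right side of that row. Let $e_j$ be the exit at $w_1$ of the first copy of $z_j$.

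**(a)** A perfect matching joins $t$ to one vertex $b_i$, and every other $b_{i'}$ to $a_{i'}$. It then joins $a_i$ to a cycle by an exit. The remaining three vertices $w$ of that cycle must be matched together with $s$, which can be done in exactly one way. Every other cycle uses $w_1w_2$ and $w_3w_4$.

So perfect matchings correspond to exits, and each exit lies in exactly one of them. Hence $P(G)$ is a simplex. The cost of each matching differs from a common sum in $O(1)$ terms, which gives the min-oracle.

**(b)** For $x\in P(G)$, let $\pi_1,\dots,\pi_4$ be its values on the exits of one cycle. The description above gives

$$x_{sw_1}=\pi_2+\pi_4,\qquad x_{w_2w_3}=\pi_1+\pi_4,\qquad x_{w_4s}=\pi_1+\pi_3. \tag{5}$$

Also, $x_{b_it}$ is the sum of $x$ over the exits at $a_i$.

Given a solution, extend it to the normal form and set $\pi_1=\pi_2=\tau z$ and $\pi_3=\pi_4=\tau(1-z)$ for each variable $z$. These numbers are nonnegative and sum to $2\tau p=1$. They define a point of $P(G)$ with $x_F=y$.

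**(c)** Let $\zeta=\|x_F-y\|_\infty$, and give each variable the value $\min\{1,\pi_1/\tau\}$. By (5), the value of each exit is within $O(\zeta)$ of $\tau$ times its literal. So every row of the normal form holds up to $O(L\zeta/\tau)=O(L^2\zeta)$.

Copies of one variable then agree up to $O(L^3\zeta)$. The halving equations give $z_{j,i}=2^{-i}z_j$ up to $O(L^3\zeta)$. Substituting into an original row and multiplying by $2^B\le2W$ gives an error of $O(L^4W\zeta)$. ∎

## References

[1] A. Abboud, R. Krauthgamer, and O. Trabelsi. Cut-equivalent trees are optimal for min-cut queries. In *FOCS*, 2020.

[2] A. Abboud, R. Kyng, J. Li, D. Panigrahi, M. Probst Gutenberg, T. Saranurak, W. Yuan, and W. Yuan. Deterministic almost-linear-time Gomory-Hu trees. In *FOCS*, 2025.

[3] A. Abboud, J. Li, D. Panigrahi, and T. Saranurak. All-pairs max-flow is no harder than single-pair max-flow: Gomory-Hu trees in almost-linear time. In *FOCS*, 2023.

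[4] N. Anari and V. V. Vazirani. Planar graph perfect matching is in NC. *Journal of the ACM*, 67(4), 2020.

[5] M. A. Bashiri and X. Zhang. Decomposition-invariant conditional gradient for general polytopes with line search. In *NIPS*, 2017.

[6] S. Boyd, S. Iwata, and K. Takazawa. Finding 2-factors closer to TSP tours in cubic graphs. *SIAM J. Discrete Mathematics*, 27(2), 2013.

[7] L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, and S. Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. In *FOCS*, 2022.

[8] J. A. De Loera and S. Onn. All linear and integer programs are slim 3-way transportation programs. *SIAM J. Optimization*, 17(3), 2006.

[9] M. Ding, R. Kyng, and P. Zhang. Two-commodity flow is complete for linear programming under nearly-linear time reductions. In *ICALP*, 2022.

[10] Y. Dinitz and A. Vainshtein. The connectivity carcass of a vertex subset in a graph and its incremental maintenance. In *STOC*, 1994.

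[11] J. Edmonds. Maximum matching and a polyhedron with 0,1-vertices. *J. Research of the National Bureau of Standards*, 69B, 1965.

[12] J. Edmonds, L. Lovász, and W. R. Pulleyblank. Brick decompositions and the matching rank of graphs. *Combinatorica*, 2, 1982.

[13] R. M. Freund, P. Grigas, and R. Mazumder. An extended Frank-Wolfe method with "in-face" directions, and its application to low-rank matrix completion. *SIAM J. Optimization*, 27(1), 2017.

[14] D. Garber. Revisiting decomposition-invariant conditional gradient methods for polytopes. arXiv:2608.01243, 2026.

[15] D. Garber and O. Meshi. Linear-memory and decomposition-invariant linearly convergent conditional gradient algorithm for structured polytopes. In *NIPS*, 2016.

[16] B. Ghanbari and R. Šámal. A near-linear-time algorithm for finding a well-spread perfect matching in bridgeless cubic graphs. arXiv:2605.00710, 2026.

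[17] R. E. Gomory and T. C. Hu. Multi-terminal network flows. *Journal of SIAM*, 9(4), 1961.

[18] Z. He, S.-E. Huang, and T. Saranurak. Cactus representations in polylogarithmic max-flow via maximal isolating mincuts. In *SODA*, 2024.

[19] K. Jain. A factor 2 approximation algorithm for the generalized Steiner network problem. *Combinatorica*, 21(1), 2001.

[20] V. Kolmogorov. Practical Frank-Wolfe algorithms. Preprint, 2020.

[21] K. Mulmuley, U. V. Vazirani, and V. V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica*, 7(1), 1987.

[22] OpenAI. Almost-linear-time maximum-cardinality matching in general graphs. Preprint, github.com/openai/math, 2026.

[23] M. W. Padberg and M. R. Rao. Odd minimum cut-sets and b-matchings. *Mathematics of Operations Research*, 7(1), 1982.

[24] J.-C. Picard and M. Queyranne. On the structure of all minimum cuts in a network and applications. *Mathematical Programming Study*, 13, 1980.

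[25] D. Průša and T. Werner. Universality of the local marginal polytope. *IEEE Trans. Pattern Analysis and Machine Intelligence*, 37(4), 2015.
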